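\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\hypersetup{hidelinks}
\usepackage[ruled, vlined]{algorithm2e}
\usepackage[total={6in, 8in}]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Grow}{\mathrm{Grow}}
\newcommand{\Delete}{\mathrm{Delete}}
\newcommand{\Refit}{\mathrm{Refit}}

\begin{document}

\title{Constant-Factor Sparse Solutions to Max-Plus Equations under Log-Concave Designs, with Application to Multivariate Convex Regression}
\author{Claude}
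\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to fit a function from below by a maximum of $k$ affine functions, that is, how to find a $k$-sparse approximate solution of a max-plus equation. The known greedy algorithm competes with the best $k$ terms by using a logarithmic factor more of them, and for general data this is unavoidable. We show that the logarithm disappears when the inputs follow a log-concave distribution. Our algorithm returns at most $k$ terms whose $L_p$ error is within a factor $C_p$ of the optimum. The factor depends on $p<\infty$ alone, and not on the dimension, on $k$, on the candidate slopes or on the target. For sampled data the bound holds for all right-hand sides at once, up to an additive term. As applications, we obtain a randomized polynomial-time constant-factor algorithm for pruning max-plus polynomials in arbitrary dimension, and a polynomial-time method that fits a convex function with a prescribed number of affine regions.
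\end{abstract}

\section{Introduction}
A central lesson of sparse approximation is that a problem which is intractable for general matrices~\cite{Nata95} can become easy for random ones. Given random linear measurements, efficient algorithms return a $k$-sparse vector whose error is comparable to that of the best $k$-term approximation, and they do so for all signals at once~\cite{NeTr09}.

In \textit{max-plus} algebra~\cite{Cuni79,Butk10}, a vector is sparse if most of its entries equal $-\infty$~\cite{TsMa19}. Tsilivis, Tsiamis and Maragos~\cite{TTM20} studied sparse approximate solutions of $\bA\boxplus\bz=\bb$ under the ``lateness'' constraint $\bA\boxplus\bz\le\bb$. They proved that the $p$-th power of the $\ell_p$ error is supermodular in the support, so that a greedy algorithm meets an error threshold with a logarithmic factor more entries than necessary. For general matrices with $m$ rows such a loss is inherent, because the case of zero error is set cover~\cite{TsMa19}. Unless $\mathcal{P}=\mathcal{NP}$, no polynomial-time algorithm that uses $o(k\log m)$ entries comes within any finite factor of the best $k$-sparse error~\cite{DiSt14}.

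The application pursued in~\cite{TTM20} is multivariate convex regression with few affine regions, and there the matrix is far from general: its columns are affine functions evaluated at sample points. The same task has been approached from several sides. Partitioning methods~\cite{MaBo09,HaDu11} and tropical regression with preselected slopes~\cite{MaTh19} do not bound the error in terms of the best fit with as many regions. Algorithms for polytope approximation~\cite{MiSu95,Clar93,BrGo95} lose a logarithmic factor in the number of facets in general dimension. In optimal control, Gaubert, McEneaney and Qu~\cite{GMQ11} identified the \textit{pruning} of a max-plus sum to $k$ terms with a $k$-median or $k$-center problem for a Bregman-type distance. Such distances have no triangle inequality, and clustering guarantees such as~\cite{AcBl09} assume that the distance is comparable to a squared Euclidean one. Recent work on pruning~\cite{BABGJ25} approximates a surrogate for the error, a $k$-center radius of the coefficient vectors. We know of no earlier polynomial-time method that keeps the number of regions at $k$ and approximates the best error of a general multivariate convex function within a constant.

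We obtain such a method for log-concave input distributions, which include all Gaussians and the uniform distributions on convex bodies. Our contributions are as follows.
a) We give an algorithm that selects at most $k$ of the candidate affine functions and has $L_p$ error at most $C_p$ times that of the best $k$ (Theorem~\ref{thm:main}). The constant depends only on $p$.
b) We prove that, with high probability, a matrix built from log-concave samples admits this guarantee for every right-hand side, up to the cost of ignoring $k^2$ times polylogarithmically many rows (Theorem~\ref{thm:data}).
c) We derive a randomized polynomial-time constant-factor algorithm for $L_p$ pruning of max-plus polynomials in arbitrary dimension. It competes even with minorants whose slopes are free (Theorem~\ref{thm:prune}).
d) We show that sampled gradients, which were proposed as candidate slopes in~\cite{MaTh19,TTM20}, lead to a $k$-region fit of a convex function of $n$ variables within a factor $C_pn$ of the best unconstrained one, up to sampling error (Theorem~\ref{thm:grad}). The order $n$ is optimal for fits from below.

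The plan of the proof has a precedent in metric clustering. Fichtenberger et al.~\cite{FLNS21} use the fact that either many centers can be dropped cheaply or most centers pair up with optimal ones, and they make the paired centers robust. Their argument rests on the triangle inequality. Our main observation is that a Remez-type inequality on the affine regions can take its place, with no loss in the dimension.

\section{Background Concepts}
We write $\vee$ and $\wedge$ for maximum and minimum, and $h_+=h\vee0$. Unless stated otherwise, $1\le p<\infty$. The symbol $C_p$ denotes a quantity, not always the same, that is at most $\exp(c\ln^2(p+1))$ for an absolute constant $c$.

\subsection{Max-plus algebra}\label{ssec:setting}
Let $J=\{1,\dots,K\}$. For $\bA\in\R^{m\times K}$ and $\bz\in(\R\cup\{-\infty\})^K$, let $[\bA\boxplus\bz]_i=\bigvee_j(A_{ij}+z_j)$ and $\mathrm{supp}(\bz)=\{j: z_j\ne-\infty\}$. The \textit{principal solution} of $\bA\boxplus\bz=\bb$ is $\hat z_j=\bigwedge_i(b_i-A_{ij})$, and $\bA\boxplus\bz\le\bb$ holds exactly when $\bz\le\hat\bz$. Hence the best such vector with a given support agrees with $\hat\bz$ on that support~\cite[Lemma 1]{TTM20}. In regression, $A_{ij}=\ba_j^\intercal\bx_i$ and $b_i=f(\bx_i)$, where the $\ba_j\in\R^n$ are candidate slopes.

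The following setting covers both finite data and continuous domains. We are given a probability measure $\mu$ on $\R^n$, affine functions $g_j(\bx)=\ba_j^\intercal\bx+z_j$ for $j\in J$, and a target $f$, which need not be convex. The residuals $r_j=f-g_j$ are assumed to be non-negative $\mu$-almost everywhere and to lie in $L_p(\mu)$. Put $\|h\|_X=(\int_X|h|^p\,d\mu)^{1/p}$ and $\|h\|=\|h\|_{\R^n}$. For nonempty $T\subseteq J$ and $1\le k\le K$, define
\begin{equation}
g_T=\bigvee_{s\in T}g_s,\qquad E(T)=\|f-g_T\|,\qquad \sigma_k=\min_{1\le|T|\le k}E(T).
\end{equation}
The matrix problem is the case where $\mu$ is the empirical measure of the $\bx_i$ and $\bz=\hat\bz$.

The \textit{cell} $Q^T_s$ is the set of points at which $s$ is the smallest index of $T$ attaining $g_T$. It is an intersection of at most $|T|$ open or closed halfspaces, and the cells of $T$ partition $\R^n$.

\subsection{Supermodularity}
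The \textit{gain} of $j$ at $T$ is $E(T)^p-E(T\cup\{j\})^p$. Let $\Grow(R,l)$ start from $R$ and add new indices, each with at least half of the largest available gain, until the set has $l$ elements. With the largest gain at each step, this is the greedy algorithm of~\cite{TTM20}. We use the standard form of its analysis.

\begin{lemma}\label{lem:grow}
Suppose that $E(R\cup W)^p\le Z$ and $|W|\le w$, where $w\ge1$. After $t$ steps of $\Grow$ from $R$, the current set $T$ satisfies $E(T)^p\le Z+e^{-t/(2w)}E(R)^p$.
\end{lemma}
\begin{proof}
At each point, the decrease of $(f-g_T)^p$ caused by adding all of $W$ is achieved by a single element of $W$. So for $T\supseteq R$ the gains of the elements of $W$ add up to at least $E(T)^p-Z$. Each step therefore multiplies $(E(T)^p-Z)_+$ by at most $1-1/(2w)$.
\end{proof}

\subsection{Log-concavity}
A probability measure $\nu$ is \textit{log-concave} if it has a density $\psi$ whose logarithm is concave. Conditioning on a convex set of positive measure preserves this property. We need three classical facts, in which $\bc$ is the centroid of $\nu$.
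\begin{itemize}
\item[(F1)] $\nu((1-\theta)X+\theta Y)\ge\nu(X)^{1-\theta}\nu(Y)^\theta$ for convex $X,Y$ and $0<\theta<1$~\cite{Prek71}.
\item[(F2)] Every closed halfspace containing $\bc$ has measure at least $1/e$~\cite{LoVe07}.
\item[(F3)] $\psi(\bc)\ge e^{-n}\sup\psi$~\cite{Frad97}.
\end{itemize}
The next lemma is a one-sided variant of Borell's lemma~\cite{Bore74}, with the usual proof. It says that a concave function which is small on a fixed fraction of a convex set has a small positive part on the whole set.

\begin{lemma}\label{lem:borell}
Let $\mu$ be log-concave, $P$ convex and $h:\R^n\to\R$ concave.
\begin{itemize}
\item[(i)] If $\mu(P\cap\{|h|<\tau\})\ge\alpha\mu(P)$ with $\alpha,\tau>0$, then $\|h_+\|_P^p\le(3p\tau/\alpha)^p\mu(P)$.
\item[(ii)] If $G\subseteq P$ and $\mu(G)\ge\mu(P)/8$, then $\|h_+\|_P\le768p\,\|h\|_G$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume $\mu(P)>0$, let $\nu$ be $\mu$ conditioned on $P$, and let $X_t=\{h\ge t\}$.

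(i) We have $\nu(X_\tau)\le\nu(X_{-\tau})-\alpha\le(1-\alpha)\nu(X_{-\tau})$. For $t>\tau$ and $\theta=2\tau/(t+\tau)$, concavity gives $(1-\theta)X_{-\tau}+\theta X_t\subseteq X_\tau$. By (F1), $\nu(X_t)\le(1-\alpha)^{1/\theta}\le e^{-\alpha t/(2\tau)}$. Since $\Gamma(p+1)\le p^p$,
\[
\int h_+^p\,d\nu\le\tau^p+\int_0^\infty pt^{p-1}e^{-\alpha t/(2\tau)}dt\le\tau^p+(2p\tau/\alpha)^p\le(3p\tau/\alpha)^p.
\]

(ii) If $\tau^p>16\|h\|_G^p/\mu(P)$, Markov's inequality gives $\mu(G\cap\{|h|\ge\tau\})\le\mu(P)/16$. So (i) applies with $\alpha=1/16$. Taking the infimum over such $\tau$ yields $\|h_+\|_P^p\le16(48p)^p\|h\|_G^p$.
\end{proof}

\section{Sparse approximate solutions of prescribed cardinality}
Our goal is a set $T$ with $|T|\le k$ and $E(T)\le C_p\sigma_k$. For $|T|\ge2$, define the \textit{importance} of $s\in T$ as
\[
\delta_s=\|g_T-g_{T\setminus\{s\}}\|^p.
\]
The function inside the norm vanishes outside $Q_s^T$. We first show that neither forward selection nor removal by least importance reaches the goal.

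\begin{example}
In both cases the candidates are the terms of $f$.
\begin{itemize}
\item Let $\mu$ be uniform on $[-1,1]$, $f=\max(-x,\theta,x)$ with $0<\theta<1$, and $k=2$. The best single term is the constant, so the greedy algorithm takes it first. It ends with $E^p=(1-\theta)^{p+1}/(2p+2)$, whereas $\sigma_2^p\le\theta^{p+1}/(p+1)$. The ratio is unbounded as $\theta\to0$.
\item Let $\mu$ be uniform on $[0,1]^n$, $f=\max(1-n^{-1/2},x_1,\dots,x_n)$ and $k=1$. The constant has importance at most $e^{-\sqrt n}$, and each $x_i$ has importance at least $e^{-1}(2n)^{-p-1}$. For large $n$ the constant is removed first, and the final error is at least $1/2-n^{-1/2}$, whereas $\sigma_1\le n^{-1/2}$.
\end{itemize}
\end{example}

The analysis of our algorithm uses the measure only through the following property.

\begin{definition}
Let $k\le L\le K$, $\kappa\ge1$ and $\eta\ge0$. The instance has the $(L,\kappa,\eta)$-\textit{Remez property} if
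\begin{equation}\label{eq:remez}
\|h_+\|_P^p\le\kappa^p\big(\|h\|_G^p+\eta\big)
\end{equation}
whenever $P$ is a cell of a set of at most $L$ indices, $h=g_j-g_U$ with $j\in J$ and $1\le|U|\le L$, and $G\subseteq P$ satisfies $\mu(G)\ge\mu(P)/8$.
\end{definition}

Cells are convex and $g_j-g_U$ is concave. So by Lemma~\ref{lem:borell}, a log-concave $\mu$ gives the $(K,768p,0)$-Remez property. The slack $\eta$ will account for sampling.

Until the end of the proof of Theorem~\ref{thm:abstract}, we assume the Remez property and let $T$ denote a set with $2\le|T|\le L$ and cells $Q_s$. We also fix an optimal set $S$, so that $|S|\le k$ and $E(S)=\sigma_k$, and denote its cells by $P_j$. Put
\begin{equation}
\bar\sigma=(\sigma_k^p+L\eta)^{1/p},\qquad\phi(T)=E(T)\vee\bar\sigma,\qquad\Lambda=35\kappa^3 .
\end{equation}
The next notions depend on $S$ and are used only in the analysis.

\begin{definition}
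An index $s\in T$ \textit{owns} $j\in S$ if $\mu(P_j\cap Q_s)>\mu(P_j)/2$. Let $Q_s'$ be the part of $Q_s$ outside the cells $P_j$ that $s$ owns. We call $s$ \textit{loose} if $\mu(Q_s')\ge\mu(Q_s)/8$, and \textit{anchored} otherwise.
\end{definition}

Each $j$ has at most one owner, and each anchored index owns some $j$. Hence at most $k$ indices of $T$ are anchored.

\begin{lemma}\textbf{(Loose indices are unimportant)}\label{lem:loose}
The importances of the loose indices of $T$ add up to at most $8(2\kappa^2)^p\phi(T)^p$.
\end{lemma}
\begin{proof}
Fix $j\in S$ with $\mu(P_j)>0$. List the indices of $T$ that do not own $j$ as $s_1,s_2,\dots$, in decreasing order of $\mu(P_j\cap Q_s)$. Split them into the groups $\{s_1\}$, $\{s_2,s_4,\dots\}$ and $\{s_3,s_5,\dots\}$. The cells of each group cover at most half of $P_j$. For the first group this holds because $s_1$ does not own $j$. Each of the other two covers no more than the immediate predecessors of its members do, and these lie outside the group.

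Let $D$ be one of the groups, $G=P_j\setminus\bigcup_{s\in D}Q_s$ and $h=g_j-g_{T\setminus D}$. Note that $D\ne T$, since $\mu(G)\ge\mu(P_j)/2>0$. On $G$ we have $h=g_S-g_T$, and on $P_j$ we have
\[
0\le g_T-g_{T\setminus D}\le|g_T-g_S|+h_+.
\]
Applying \eqref{eq:remez} and Minkowski's inequality, we get
\[
\sum_{s\in D}\|g_T-g_{T\setminus\{s\}}\|^p_{P_j\cap Q_s}\le\|g_T-g_{T\setminus D}\|_{P_j}^p\le(2\kappa)^p\big(\|g_T-g_S\|_{P_j}^p+\eta\big).
\]
Both $f-g_T$ and $f-g_S$ are non-negative, so $\|g_T-g_S\|^p+L\eta\le E(T)^p+\bar\sigma^p\le2\phi(T)^p$. Summing over the three groups and over $j$ gives
\begin{equation}\label{eq:leak}
\sum_{s\in T}\|g_T-g_{T\setminus\{s\}}\|^p_{Q_s'}\le6(2\kappa)^p\phi(T)^p .
\end{equation}
If $s$ is loose, apply \eqref{eq:remez} on $Q_s$, with $h=g_s-g_{T\setminus\{s\}}$ and $G=Q_s'$. This gives
\[
\delta_s\le\kappa^p\big(\|g_T-g_{T\setminus\{s\}}\|_{Q'_s}^p+\eta\big).
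\]
Now sum over the loose indices, using \eqref{eq:leak} and $L\eta\le\phi(T)^p$.
\end{proof}

Unimportant indices cannot always be removed together, since two nearly equal terms make each other unimportant. Call $D\subsetneq T$ \textit{independent} if, for every $s\in D$, the equality $g_{T\setminus D}=g_{T\setminus\{s\}}$ holds on a subset of $Q_s$ of measure at least $\mu(Q_s)/4$.

\begin{lemma}\label{lem:colour}
Every nonempty $B\subseteq T$ contains an independent set of size $\lceil|B|/4\rceil$.
\end{lemma}
\begin{proof}
We use the majority colouring argument of~\cite{KOSZW17}. For $t\in T\setminus\{s\}$, let $w_{st}=\mu(Q_s\cap Q_t^{T\setminus\{s\}})$, so that $\sum_tw_{st}=\mu(Q_s)$. Scan $B$ in increasing order. Give each $s$ one of two colours, so that the earlier indices of that colour carry at most half of $\sum_{t\in B,\,t<s}w_{st}$. Then scan $B$ in decreasing order and assign a second colour in the same way, with respect to the indices $t>s$. The indices that share both colours with $s$ carry weight at most $\mu(Q_s)/2$.

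Let $D$ consist of $\lceil|B|/4\rceil<|T|$ elements of the largest of the four classes. For $s\in D$ and $t\in T\setminus D$, we have $g_{T\setminus D}=g_t=g_{T\setminus\{s\}}$ on $Q_t^{T\setminus\{s\}}$. These sets cover at least half of $Q_s$.
\end{proof}

For $1\le u\le|T|$, the operation $\Delete(T,u)$ picks a set $B$ of $u$ indices of $T$ whose total importance is at most twice the least possible. It then returns $T\setminus D$, where $D\subseteq B$ is independent and $|D|=\lceil u/4\rceil$.

\begin{lemma}\textbf{(Deletion)}\label{lem:delete}
If $T$ has at least $u$ loose indices, then $\phi(\Delete(T,u))\le\Lambda\phi(T)$.
\end{lemma}
\begin{proof}
The function $g_T-g_{T\setminus D}$ vanishes outside the cells $Q_s$ with $s\in D$. On such a cell it equals $h=g_s-g_{T\setminus D}\ge0$. Independence provides $G\subseteq Q_s$ with $\mu(G)\ge\mu(Q_s)/4$ and $\|h\|_G^p\le\delta_s$. By \eqref{eq:remez} and Lemma~\ref{lem:loose},
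\[
\|g_T-g_{T\setminus D}\|^p\le\kappa^p\sum_{s\in D}(\delta_s+\eta)\le17(2\kappa^3)^p\phi(T)^p .
\]
Hence $E(T\setminus D)\le E(T)+34\kappa^3\phi(T)$.
\end{proof}

So a quarter of the surplus $|T|-k$ can always be removed at the price of a constant factor. Repeating this until no surplus is left would multiply an unbounded number of such factors. The last operation lets us reset the error along the way.

For $s\in T$ with $\mu(Q_s)>0$, let $q_\alpha(s,j)$ be the least $t$ with $\mu(Q_s\cap\{r_j\le t\})\ge\alpha\mu(Q_s)$. Choose $s'\in J$ such that
\begin{equation}\label{eq:quantile}
q_{1/2}(s,s')\le\min_{j\in J}q_{3/4}(s,j).
\end{equation}
The candidate with the smallest median residual on $Q_s$ is one such choice. We let $\Refit(T)$ be the set of all these $s'$.

\begin{lemma}\textbf{(Refitting)}\label{lem:refit}
Let $R=\Refit(T)$, and suppose that $T$ has $a$ anchored indices. Then $E(R)\le20\kappa\,\phi(T)$, and there is $W\subseteq S$ with $|W|\le2(k-a)$ and $E(R\cup W)\le10\kappa\bar\sigma$.
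\end{lemma}
\begin{proof}
Let $\mu(Q_s)>0$ and $j\in J$. Let $P$ be a cell of $T$ or of $S$ with $\mu(Q_s\setminus P)\le\mu(Q_s)/8$ and $\mu(Q_s)\ge\mu(P)/2$. We claim that
\begin{equation}\label{eq:refit}
\|r_{s'}\|_P^p\le(10\kappa)^p\big(\|r_j\|_P^p+\eta\big).
\end{equation}
Put $t=q_{1/2}(s,s')$. By \eqref{eq:quantile}, $r_j\ge t$ on at least a quarter of $Q_s$, and hence on a subset of $P$ of measure at least $\mu(Q_s)/8$. Thus $t^p\mu(Q_s)\le8\|r_j\|_P^p$. The set $G=P\cap Q_s\cap\{r_{s'}\le t\}$ has measure at least $\frac38\mu(Q_s)\ge\mu(P)/8$. On $G$, the function $h=g_j-g_{s'}=r_{s'}-r_j$ satisfies $|h|^p\le t^p+r_j^p$, so $\|h\|_G^p\le9\|r_j\|_P^p$. The claim follows from \eqref{eq:remez} and $r_{s'}\le r_j+h_+$.

Take $P=Q_s$ and $j=s$ in \eqref{eq:refit}, and sum over $s$. This gives $E(R)^p\le(10\kappa)^p(E(T)^p+L\eta)$, which implies the first assertion.

Let $a_1$ be the number of anchored indices that own exactly one element of $S$. The other anchored indices own at least two each, so $a_1+2(a-a_1)\le|S|$. If $s$ is anchored and owns only $j$, then \eqref{eq:refit} applies with $P=P_j$. Let $W$ consist of the elements of $S$ that do not arise in this way. Then $|W|=|S|-a_1\le2(|S|-a)\le2(k-a)$. On $P_j$ we bound $f-g_{R\cup W}$ by $r_j$ if $j\in W$, and by $r_{s'}$ otherwise. Summing over $j$ gives $E(R\cup W)^p\le(10\kappa)^p(\sigma_k^p+L\eta)$.
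\end{proof}

The bound on $E(R\cup W)$ does not involve $E(T)$, which is what makes a reset possible. If many indices are loose, the whole surplus can be deleted at once. If few are loose, then $W$ is small, and a few greedy steps after refitting remove the accumulated error. Algorithm~\ref{alg:main} does not know which case holds, so it tries both. In it, $\mathrm{Best}$ returns a member of a list whose error is at most twice the smallest. Exact choices are allowed in all operations, and the tolerances are needed only in Theorem~\ref{thm:prune}.

\begin{algorithm}
\SetAlgoLined
\SetKwInOut{Input}{Input}
\Input{a budget $k$ and a starting set $T\subseteq J$}
$\mathcal{C}=\emptyset$\\
\While{$|T|>k$}{
 $d=|T|-k$, \ $U=T$, \ $\mathcal{N}=\emptyset$\\
 \While{$|U|>k$}{
  $u=|U|-k$\\
  \lIf{$4u\le|U|$}{add $\Delete(U,4u)$ to $\mathcal{C}$}
  \lIf{$u\le d/2$}{add $\Grow(\Refit(U),\,k+\lfloor d/2\rfloor)$ to $\mathcal{N}$}
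  $U=\Delete(U,u)$
 }
 add $U$ to $\mathcal{C}$ and to $\mathcal{N}$\\
 $T=\mathrm{Best}(\mathcal{N})$
}
\textbf{return} $\mathrm{Best}(\mathcal{C}\cup\{T\})$
\caption{Selection of at most $k$ terms}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:abstract}
Assume the $(L,\kappa,\eta)$-Remez property, and let $I$ be the least positive integer with
\begin{equation}\label{eq:I}
(4/3)^I\ge4+24p(I+2)\ln\Lambda .
\end{equation}
Suppose that the starting set has at most $L$ elements and error at most $22\kappa\bar\sigma$. Then Algorithm~\ref{alg:main} calls $\Delete$, $\Refit$ and $\Grow$ $O(\log^2L)$ times, and returns at most $k$ indices with error at most $2\Lambda^{I+2}\bar\sigma$.
\end{theorem}
\begin{proof}
Each inner pass replaces $u$ by $u-\lceil u/4\rceil\le3u/4$, and each outer round at least halves $d$. This bounds the number of calls. All sets have at most $L$ elements, and those in $\mathcal{C}$ have exactly $k$.

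Call a set \textit{good} if it has at most $k$ elements and error at most $\Lambda^{I+2}\bar\sigma$. We show that a round which starts with $E(T)\le22\kappa\bar\sigma$ either adds a good set to $\mathcal{C}$ or ends with $E(T)\le22\kappa\bar\sigma$. It then follows that $\mathcal{C}\cup\{T\}$ contains a good set at termination, which proves the theorem.

A set of $k+u$ indices has at least $u$ loose ones. By Lemma~\ref{lem:delete}, each inner pass therefore multiplies $\phi(U)$ by at most $\Lambda$. Consider $U$ after $I$ passes, or at the end of the inner loop if that comes sooner, and let $u=|U|-k$. Since $22\kappa\le\Lambda$,
\[
\phi(U)\le\Lambda^{I+1}\bar\sigma,\qquad u\le(3/4)^Id .
\]
There are three cases.
\begin{itemize}
\item If $u=0$, then $U$ is good and is added to $\mathcal{C}$.
\item If $u\ge1$ and $U$ has at least $4u$ loose indices, then $\Delete(U,4u)$ is added to $\mathcal{C}$. It is good by Lemma~\ref{lem:delete}.
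\item Otherwise $u\ge1$ and more than $k-3u$ indices of $U$ are anchored. By Lemma~\ref{lem:refit}, the set $R=\Refit(U)$ satisfies $E(R)\le\Lambda^{I+2}\bar\sigma$, and $E(R\cup W)\le10\kappa\bar\sigma$ for some $W$ with $|W|\le6u$. By \eqref{eq:I} we have $u\le d/4$, so $\Grow$ is called on $R$. Since $|R|\le k+u$, its number of steps is at least
\[
\lfloor d/2\rfloor-u\ \ge\ d/2-2u\ \ge\ 12up(I+2)\ln\Lambda .
\]
By Lemma~\ref{lem:grow} with $w=6u$, its output $V$ satisfies $E(V)^p\le(10\kappa\bar\sigma)^p+\bar\sigma^p$. So $E(V)\le11\kappa\bar\sigma$, and the new $T$ has error at most $22\kappa\bar\sigma$.\qedhere
\end{itemize}
\end{proof}

Condition \eqref{eq:I} gives $I=O(\log(p\ln\Lambda))$. When $\kappa=O(p)$, the factor $2\Lambda^{I+2}$ is therefore of the form $C_p$, and we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $\mu$ be any log-concave measure, in any dimension, and let $f$ and the $g_j$ be as in Section~\ref{ssec:setting}. Started from $J$, Algorithm~\ref{alg:main} returns a set $T$ with
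\[
|T|\le k\qquad\text{and}\qquad E(T)\le C_p\,\sigma_k .
\]
For $0<\varepsilon<1$, at most $\lceil2k(p\ln C_p+\ln(1/\varepsilon))\rceil$ further greedy steps bring the error down to $(1+\varepsilon)\sigma_k$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:abstract} with $L=K$, $\kappa=768p$ and $\eta=0$, noting that $E(J)\le\sigma_k$. For the second assertion, apply Lemma~\ref{lem:grow} with $W=S$.
\end{proof}

The algorithm has no parameter that depends on $\mu$, and exact log-concavity is not needed. Suppose that $\mu_0\le\mu\le M\mu_0$, where $\mu_0$ is a multiple of a log-concave measure. Applying Lemma~\ref{lem:borell}(i) to $\mu_0$, with $\alpha=1/(16M)$, gives the Remez property for $\mu$ with $\kappa=768pM^2$ and $\eta=0$. So Theorem~\ref{thm:main} also holds for densities bounded above and below on a convex body, with a constant depending on $p$ and $M$.

\subsection{Sparse solutions for sampled matrices}
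Let $\bx_1,\dots,\bx_m$, with $m\ge3$, be independent samples from a log-concave measure $\nu$, and let $\mu$ be their empirical measure. The slopes $\ba_j$ are fixed in advance. Taking them to be the unit vectors of $\R^K$ covers every matrix whose rows are independent copies of a log-concave vector.

\begin{proposition}\label{prop:sample}
For each $L$ there is $\rho$ with $1/m\le\rho=O(L\ln(Km)/m)$ such that the following holds with probability at least $1-1/m$. For all intercepts, targets and $\Delta$ with $0\le r_j(\bx_i)\le\Delta$ for all $i,j$, the instance has the $(L,\,6\cdot10^4p,\,\rho\Delta^p)$-Remez property.
\end{proposition}
\begin{proof}
Consider the sets $\{(\ba_j-\ba_s)^\intercal\bx\ge t\}$ and $\{(\ba_j-\ba_s)^\intercal\bx>t\}$, where $j,s\in J$ and $t\in\R$. Let $\mathcal{X}$ be the class of differences $X_1\setminus X_2$, where each $X_i$ is an intersection of at most $2L$ such sets. It has at most $\Pi=(K^2(2m+1))^{4L}$ traces on any $2m$ points. By the relative deviation inequalities of Vapnik and Chervonenkis~\cite[Theorem 5.1]{BBL05}, each of
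\[
\sup_{X\in\mathcal{X}}\frac{\nu(X)-\mu(X)}{\sqrt{\nu(X)}},\qquad\sup_{X\in\mathcal{X}}\frac{\mu(X)-\nu(X)}{\sqrt{\mu(X)}}
\]
exceeds $\sqrt\rho$ with probability at most $4\Pi e^{-m\rho/4}$. Take $\rho=(4/m)\ln(8m\Pi)$. Then, with probability at least $1-1/m$,
\begin{equation}\label{eq:vc}
\nu(X)\le2\mu(X)+\rho\quad\text{and}\quad\mu(X)\le2\nu(X)+\rho\qquad\text{for all }X\in\mathcal{X}.
\end{equation}
This event does not depend on the intercepts or the target.

Let $P,h,G$ be as in \eqref{eq:remez}. The sets $P$, $P\cap\{h\ge t\}$ and $P\cap\{|h|<\tau\}$ belong to $\mathcal{X}$, and $h\le f-g_U\le\Delta$ at the samples. If $\mu(P)\le32\rho$, then $\|h_+\|_P^p\le32\rho\Delta^p$ and we are done. Otherwise, take any $\tau$ with $\tau^p>16\|h\|_G^p/\mu(P)$ and let $X=P\cap\{|h|<\tau\}$. Markov's inequality gives $\mu(X)\ge\mu(P)/16$. By \eqref{eq:vc}, $\nu(X)\ge\mu(P)/64$ and $\nu(P)\le3\mu(P)$. So Lemma~\ref{lem:borell}(i) applies to $\nu$ with $\alpha=1/192$, and
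\[
\|h_+\|_P^p=\int_0^\Delta pt^{p-1}\mu(P\cap\{h\ge t\})\,dt\le2\int_Ph_+^p\,d\nu+\rho\Delta^p\le6(576p\tau)^p\mu(P)+\rho\Delta^p .
\]
Taking the infimum over $\tau$ gives $\|h_+\|_P^p\le96(576p)^p\|h\|_G^p+\rho\Delta^p$.
\end{proof}

\begin{theorem}\label{thm:data}
Let $A_{ij}=\ba_j^\intercal\bx_i$, and fix $k$. With probability at least $1-1/m$, the following holds for every $\bb\in\R^m$. In $O(mKk\log^3(Km))$ operations one can compute $\bz$ with $|\mathrm{supp}(\bz)|\le k$, $\bA\boxplus\bz\le\bb$ and
\begin{equation}
\|\bb-\bA\boxplus\bz\|_p\le C_p\Big(\min_{\bz'}\|\bb-\bA\boxplus\bz'\|_p+\Delta\,\big(k^2\ln^3(Km)\big)^{1/p}\Big).
\end{equation}
Here $\bz'$ ranges over the vectors satisfying the same two constraints, and $\Delta=\bigvee_{i,j}(b_i-A_{ij}-\hat z_j)$.
\end{theorem}
\begin{proof}
The samples are distinct almost surely, so $f(\bx_i)=b_i$ defines a target. Use the intercepts $\hat\bz$, and apply Proposition~\ref{prop:sample} with $L=K\wedge(1+\lceil2k\ln m\rceil)$. Let the starting set be $\Grow(\{1\},L)$. If $L=K$, its error is at most $\sigma_k$. Otherwise, Lemma~\ref{lem:grow} with $W=S$ bounds the $p$-th power of its error by $\sigma_k^p+\Delta^p/m\le\bar\sigma^p$. Theorem~\ref{thm:abstract} now gives a set $T$ with $|T|\le k$ and
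\begin{equation}\label{eq:normalized}
E(T)\le C_p\Big(\sigma_k+\Delta\big(k^2\ln^3(Km)/m\big)^{1/p}\Big).
\end{equation}
Let $\bz$ equal $\hat\bz$ on $T$ and $-\infty$ elsewhere, and multiply by $m^{1/p}$. A greedy step takes $O(mK)$ operations, as does $\Refit$ with linear-time selection, and $\Delete$ takes $O(mL+L^2)$. The total is $O(mKL\log^2(2L))$.
\end{proof}

The quantity $\Delta$ is the one in the approximation ratio of~\cite{TTM20}. A single row contributes at most $\Delta^p$ to the $p$-th power of the error. The additive term is therefore the cost of ignoring $k^2\ln^3(Km)$ of the $m$ rows, whatever the dimension.

\section{Applications in convex regression}
So far the benchmark has been the best choice among the candidates. We now take $f:\R^n\to\R$ to be convex and compare with fits whose slopes are arbitrary. Write $g_\by$ for any affine function that supports $f$ at $\by$.

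\begin{lemma}\label{lem:tangent}
Let $\mu$ be log-concave with centroid $\bc$, let $g$ be affine, and let $\epsilon=\|f-g\|<\infty$.
\begin{itemize}
\item[(i)] If $g\le f$ on the support of $\mu$, then $\|f-g_\bc\|=O(p\,\epsilon)$.
\item[(ii)] In general, $\|f-g_\by\|=O(np\,\epsilon)$ for all $\by$ in a set of measure at least $1/2$.
\end{itemize}
The implied constants are absolute.
\end{lemma}
\begin{proof}
Let $v=g_\by-g$, so that $v\le f-g$ everywhere, with equality at $\by$. Suppose that $v(\bc)\ge-B$ for some $B\ge0$. By (F2), the set $G=\{v\ge v(\bc)\}$ has measure at least $1/e$, and $|v|\le B+|f-g|$ on it. Lemma~\ref{lem:borell}(ii) gives $\|(-v)_+\|\le768p(B+\epsilon)$. Since $0\le f-g_\by\le|f-g|+(-v)_+$, we get $\|f-g_\by\|=O(p(B+\epsilon))$. In case (i) we may take $\by=\bc$ and $B=0$.

For (ii), Markov's inequality gives $\mu(|f-g|>8\epsilon)\le1/8$. Let $X=\{f-g\le8\epsilon\}$, $\theta=1/(8n)$ and $Y=(1-\theta)X+\theta\bc$. By log-concavity and (F3), the density satisfies $\psi((1-\theta)\bx+\theta\bc)\ge e^{-n\theta}\psi(\bx)$. Hence
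\[
\mu(Y)\ge(1-\theta)^ne^{-n\theta}\mu(X)\ge(7/8)^3>5/8 .
\]
So the points $\by\in Y$ with $(f-g)(\by)\ge-8\epsilon$ have measure at least $1/2$. Write such a point as $\by=(1-\theta)\bx+\theta\bc$ with $\bx\in X$. Then $\theta v(\bc)=v(\by)-(1-\theta)v(\bx)\ge-16\epsilon$, so we may take $B=128n\epsilon$.
\end{proof}

Our first application is the pruning problem of~\cite{GMQ11} for affine basis functions. No additive term is needed here.

\begin{theorem}\label{thm:prune}
Fix an integer $p\ge1$. The input is a full-dimensional rational polytope $\Omega\subset\R^n$ given by inequalities, a max-plus polynomial $f=\bigvee_{j\in J}g_j$ with rational coefficients, and $k$. The dimension is part of the input. There is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns $T\subseteq J$ with $|T|\le k$ and
\[
\|f-g_T\|_{L_p(\Omega)}\le C_p\,\|f-g\|_{L_p(\Omega)}
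\]
for every maximum $g$ of $k$ affine functions with $g\le f$ on $\Omega$. Without the condition $g\le f$, the same holds with $C_pn$ in place of $C_p$.
\end{theorem}
\begin{proof}
Let $\mu$ be uniform on $\Omega$. Apply Lemma~\ref{lem:tangent} to $\mu$ conditioned on each cell of $g$ of positive measure, taking the supporting functions to be terms of $f$. Summing $p$-th powers over the cells gives $\sigma_k=O(p\|f-g\|)$ if $g\le f$, and $\sigma_k=O(np\|f-g\|)$ in general. By Theorem~\ref{thm:main}, it remains to implement Algorithm~\ref{alg:main}.

Randomized polynomial time suffices to estimate the volume of a rational polytope within a factor $1\pm0.1$, and to sample from a full-dimensional one almost uniformly~\cite{DFK91,LoVe07}. Polytopes of volume zero are detected by linear programming. If $h_1,\dots,h_p$ are affine and non-negative on a polytope $X$, then $\int_Xh_1\cdots h_p$ is the volume of the polytope $\{(\bx,\mathbf{t}):\bx\in X,\ 0\le t_i\le h_i(\bx)\}$.

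The weights $w_{st}$ are volumes, up to the common factor $1/\mathrm{vol}(\Omega)$. Up to the same factor, each of the following is a sum of polynomially many integrals of the above form.
\begin{itemize}
\item The quantity $E(T)^p$ is the sum of the integrals of $(g_i-g_s)^p$ over $\Omega\cap Q_i^J\cap Q_s^T$.
\item The importance $\delta_s$ is the sum of the integrals of $(g_s-g_t)^p$ over $\Omega\cap Q_s^T\cap Q_t^{T\setminus\{s\}}$.
\item The gain of $j$ is the sum of the integrals, over $\Omega\cap Q_i^J\cap Q_s^T\cap\{g_j\ge g_s\}$, of
\[
(g_i-g_s)^p-(g_i-g_j)^p=(g_j-g_s)\sum_{l=0}^{p-1}(g_i-g_s)^l(g_i-g_j)^{p-1-l}.
\]
\end{itemize}
So all of them can be estimated within $1\pm0.1$. This meets the tolerances in $\Grow$, in $\mathrm{Best}$ and in the choice of $B$. The colouring of Lemma~\ref{lem:colour}, run on the estimated weights, leaves true weight at most $\frac12\cdot\frac{1.1}{0.9}\mu(Q_s)\le\frac34\mu(Q_s)$ in the class of $s$. It therefore still yields an independent set.

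For $\Refit$, sample enough points of $\Omega\cap Q_s$ to estimate the distribution functions of all $K$ residuals uniformly within $0.1$. Polynomially many suffice, by the Dvoretzky--Kiefer--Wolfowitz inequality. Each empirical $5/8$-quantile then lies between $q_{1/2}$ and $q_{3/4}$, so the index that minimizes it satisfies \eqref{eq:quantile}. There are polynomially many estimates in total, and a union bound completes the proof.
\end{proof}

For a general convex function, a grid of slopes has exponential size, and~\cite{MaTh19,TTM20} propose using gradients of the data instead. With exact gradients, this choice has the following guarantee.

\begin{theorem}\label{thm:grad}
Let $\nu$ be log-concave, and suppose that $f(\bx)-g_\by(\bx)\le\Delta$ for all $\bx,\by$ in its support. Let $m\ge k\vee3$, and let $g$ be any fixed maximum of $k$ affine functions. From the values and gradients of $f$ at $2m$ independent samples, one can compute a maximum $\hat g\le f$ of at most $k$ affine functions such that, with probability at least $1-3/m$,
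\[
\|f-\hat g\|_{L_p(\nu)}\le C_p\Big(n\,\|f-g\|_{L_p(\nu)}+\Delta\big(k^2\ln^3m/m\big)^{1/p}\Big).
\]
The computation does not use $g$, and takes a number of operations polynomial in $m$ and $n$.
\end{theorem}
\begin{proof}
The candidates are the $K=m$ supporting functions at the first $m$ samples. Consider a cell of $g$ of measure at least $4\ln m/m$, and apply Lemma~\ref{lem:tangent}(ii) to $\nu$ conditioned on it. The resulting set has $\nu$-measure at least $2\ln m/m$, so the samples miss it with probability at most $m^{-2}$. The smaller cells have total measure at most $4k\ln m/m$, and every candidate has residual at most $\Delta$ on them. Hence, with probability at least $1-1/m$, some set $S$ of at most $k$ candidates satisfies
\[
\|f-g_S\|_{L_p(\nu)}\le O(np)\|f-g\|_{L_p(\nu)}+\Delta(4k\ln m/m)^{1/p}.
\]

Condition on the first $m$ samples, and let $\mu$ be the empirical measure of the others. The proof of \eqref{eq:normalized} used only $0\le r_j(\bx_i)\le\Delta$, so it applies to these candidates. With probability at least $1-1/m$ it gives a set $T$ satisfying \eqref{eq:normalized}, and we put $\hat g=g_T$.

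There are at most $m^k$ nonempty sets $V$ of at most $k$ candidates, and $0\le(f-g_V)^p\le\Delta^p$ for each. By the multiplicative Chernoff bound, the following holds for all of them with probability at least $1-1/m$: each of $\int(f-g_V)^pd\mu$ and $\int(f-g_V)^pd\nu$ is at most twice the other plus $O(\Delta^pk\ln m/m)$. Applying this to $S$ and $T$ proves the theorem.
\end{proof}

\begin{example}
The factor $n$ in the last two theorems is the true price of the lateness constraint. Let $f=\max(x_1,\dots,x_n)$ on $[0,1]^n$ and $k=1$. The set $\{1-f\ge t\}$ has volume at most $e^{-nt}$, so the constant $1$ has $L_p$ error at most $p/n$. An affine minorant has mean at most $f(\frac12,\dots,\frac12)=\frac12$, while $f$ has mean $n/(n+1)$. Its error is therefore at least $\frac12-\frac1{n+1}$.
\end{example}

\subsection{Uniform errors}
The constant $C_p$ grows with $p$, and the case $p=\infty$ calls for a different method. We reduce it to the asymmetric $k$-center problem, as has been done for finite Pareto sets~\cite{VaYa05,DiYa09}. In that problem, a finite set carries a non-negative distance $\gamma$ that satisfies the triangle inequality but need not be symmetric. One seeks a set $T$ of at most $k$ elements minimizing $\max_j\min_{s\in T}\gamma(s,j)$. This can be approximated in polynomial time within a factor $O(1+\log^*k)$~\cite{Arch01}.

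\begin{proposition}
Let $\Omega$ and $f$ be as in Theorem~\ref{thm:prune}, and let a rational $\epsilon>0$ be given. Suppose that some maximum of $k$ affine functions is within $\epsilon/2$ of $f$ on $\Omega$. Then one can find in polynomial time $T\subseteq J$ with $|T|\le k$ and $f-g_T\le(2n+2)^{O(1+\log^*k)}\epsilon$ on $\Omega$.
\end{proposition}
\begin{proof}
Call an affine function \textit{tight} if it is at most $f$ on $\Omega$, with equality somewhere. Discard the terms of $f$ that are not tight. For tight $g,g'$, let
\[
\gamma(g',g)=\ln\max_\Omega\frac{(f-g')\vee\epsilon}{(f-g)\vee\epsilon}.
\]
This is non-negative and satisfies the triangle inequality. For terms of $f$, the maximum is found by linear-fractional programming on each cell of $f$.

Let $\bc$ be the centroid of the convex body $X=\Omega\cap\{f-g\le\epsilon\}$. We claim that $(f-g')(\bc)\le\epsilon$ implies $\gamma(g',g)\le\ln(2n+2)$. Indeed, $v=g'-g$ satisfies $v\le\epsilon$ on $X$ and $v(\bc)\ge-\epsilon$. By the classical inclusion $\bc-(X-\bc)/n\subseteq X$, it follows that $v\ge-(2n+1)\epsilon$ on $X$. Next, let $\bx\in\Omega\setminus X$ and $\theta=\epsilon/(f-g)(\bx)$, and let $\by\in\Omega$ be a point with $g(\by)=f(\by)$. Then $(1-\theta)\by+\theta\bx\in X$ and $v(\by)\le0$, so $\theta v(\bx)\ge-(2n+1)\epsilon$. Thus $-v\le(2n+1)((f-g)\vee\epsilon)$ on all of $\Omega$, which proves the claim.

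Lower the assumed approximant by $\epsilon/2$, and then raise each of its pieces until it is tight. This gives $k$ tight functions whose maximum is within $\epsilon$ of $f$. By the claim, each term $g_j$ has one of them, $g^*$, with $\gamma(g^*,g_j)\le\ln(2n+2)$. Again by the claim, each $g^*$ has a term $g_s$ with $\gamma(g_s,g^*)\le\ln(2n+2)$. The optimal $k$-center radius among the terms is therefore at most $2\ln(2n+2)$. Let $T$ be the output of the algorithm of~\cite{Arch01}, and let $\gamma_0$ be its radius. At any $\bx\in\Omega$, choose $j$ with $g_j(\bx)=f(\bx)$ and $s\in T$ with $\gamma(g_s,g_j)\le\gamma_0$. Then $(f-g_s)(\bx)\le e^{\gamma_0}\epsilon$.
\end{proof}

\section{Conclusions and Future Work}
The logarithmic loss in sparse max-plus approximation is necessary for general matrices, but not for regression under a log-concave design. There, a budget of $k$ affine regions can be respected exactly, at the price of a factor in the error that depends only on $p$. The constant obtained from our proof is very large, and we have neither optimized it nor tested the algorithm numerically. We do not know whether a factor arbitrarily close to $1$ can be reached in polynomial time. It also remains open whether a dimension-free factor is possible without the lateness constraint, which would require fits that may exceed the data.

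\end{document}
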